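# On the Number of Comparisons Needed to Reduce Max Regret for Additive Preferences on Ordinal Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max regret is widely used to steer preference elicitation, but it depends on the numerical scales chosen for the objectives. We show that, for additive preferences, efficient elicitation needs no such scales. Consider $n$ alternatives, $p$ objectives known only through the ordering of their values, and a user who answers pairwise comparisons without error, according to an additive value function with arbitrary monotone marginals. We give a randomised strategy that asks an expected $O(\frac p\epsilon\log^5\frac p\epsilon\,\log n)$ comparisons, involving alternatives and rounded versions of them. Its recommendation always has max regret at most $\epsilon$ times the minimax regret under no preference information, simultaneously for every choice of monotone scales. For $\epsilon\le\frac14$ and $n$ at least a constant times $(p/\epsilon)^4$, we prove that $\Omega(\frac p\epsilon\log n)$ comparisons are necessary, even if the normalisation of the additive model is fixed in advance. If only real alternatives may be compared, $\Omega(n)$ are necessary. The logarithmic dependence on $n$ extends to monotone generalised additive models with known scopes of bounded size and complementary objectives, where regret is measured relative to the best alternative's shortfall from the ideal point.

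## 1 Introduction

Regret-based elicitation keeps a set of preference models that agree with the user's answers, and stops once some alternative is close to optimal in all of them. Wilson [16] showed that, for weighted average models, this notion of closeness depends on the units of the objectives. A change of units can alter the recommendation, and can distort ratios of max regrets without limit. That paper ends with two directions: making query generation and termination robust to the scales, and moving to Multi-Attribute Utility Theory (MAUT) and generalised additive (GAI) models.

The two directions are closely linked. Units are only one part of the choice of a scale: it can be just as arbitrary to use a quantity rather than its logarithm or its reciprocal. Once every monotone rescaling is allowed, a weighted average becomes a general additive value function, and all that remains of an objective is the ordering of its values.

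This model can have more parameters than there are alternatives. We ask whether it still allows a short dialogue that ends with a guarantee on max regret. For a user who answers without error, we show that it does.

**Contributions:** For additive models, we give a randomised strategy, with polynomial expected running time, that reduces minimax regret to an $\epsilon$ fraction of its no-information value under all monotone scalings at once. It asks an expected $O(\frac p\epsilon\log^5\frac p\epsilon\log n)$ comparisons (Theorem 2). This is optimal up to the factor $\log^5\frac p\epsilon$ when $\epsilon\le\frac14$ and $n$ is at least a constant times $(p/\epsilon)^4$ (Theorem 3).

For monotone GAI models with known scopes of bounded size and complementary objectives, the strategy finds an alternative whose shortfall from the ideal point is within a factor $1+\epsilon$ of the smallest. The number of comparisons is again logarithmic in $n$ (Theorem 1). Linearly many comparisons become necessary if only real alternatives may be compared, if complementarity is dropped, or if the questions are asked before the alternatives are known (Propositions 8 and 9).

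**Related work:** Minimax regret elicitation for additive and GAI models is developed in [2, 3]. Robust ordinal regression [9] reasons over all additive value functions with monotone marginals, which is our main class. The classical assessment of such functions builds standard sequences [10, 13], and so assumes that objective values can be adjusted until the user is indifferent. Recent identification results for piecewise linear marginals also use such matching questions [1]. We use only values that occur among the alternatives.

For linear utilities on given scales, bounds are known with synthetic alternatives [14], and $O(p\log^2\frac p\epsilon\log n)$ comparisons of real alternatives give regret $\epsilon$ under a Euclidean normalisation [17]. The latter result uses the inference technique of Kane et al. [11, 12]. With the same technique, Cohen-Addad et al. [4] find the best of $n$ vectors in $\{0,1\}^D$, for unknown linear weights, using $O(D\log^2D\log n)$ comparisons.

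The result of [4] is the closest to ours, since it covers additive models, with $D$ the total number of distinct objective values. However, $D$ can be $pn$, and the bound is then worse than the trivial $n-1$. We know of no earlier sublinear bound that is independent of the number of values.

Our Section 5 adapts the argument of [11, 12]. The new part of the upper bound is the use of rounding, repeatedly adapted to the remaining alternatives, with a test that certifies the rounding error without measuring any value. The geometrically spaced quantiles that we use are familiar from data summaries [5].

**Structure of the paper:** Section 2 illustrates the problem and the main idea, and Section 3 defines the models and the guarantee. Section 4 bounds the error caused by rounding. Section 5 shows how most comparisons involving rounded alternatives can be inferred. Section 6 gives the strategy, Section 7 proves the lower bounds, and Section 8 discusses what remains open.

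## 2 Motivating Example

Four cars $\alpha_1,\ldots,\alpha_4$ cost 30, 26, 23 and 20 thousand euros, and travel 50, 25, 20 and 10 km per litre. Normalise each objective to have range 1, and allow all weighted averages. The max regret of a car is then its largest shortfall in any objective. The values are $1,\ 0.625,\ 0.75,\ 1$, so $\alpha_2$ is recommended.

Now record fuel use in litres per 100 km, giving 2, 4, 5 and 10, and normalise in the same way. The max regrets become $1,\ 0.6,\ 0.375,\ 1$, and $\alpha_3$ is recommended. No linear rescaling relates the two descriptions. To avoid such choices we must allow any monotone valuation of each objective.

This appears to make elicitation very expensive. Consider the alternatives $(x,L-x)$ for $x=0,\ldots,L$, where smaller numbers are better. For some unknown $s\in\{0,\ldots,L\}$, the user loses one unit if the first co-ordinate exceeds $s$, and one unit if the second exceeds $L-s$. Then $(s,L-s)$ has loss 0 and every other alternative has loss 1. Each comparison ends in indifference until we happen upon the best alternative.

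Rounding changes this. Represent all the alternatives with $a\le x\le b$ by their optimistic version $(a,L-b)$. Its loss is 0 if $a\le s\le b$, and 1 otherwise. Comparing the optimistic versions of two halves therefore locates $s$ by binary search.

For a general user, an optimistic version may look much better than any alternative it represents, and we do not know where this happens. Our main task is to control this error.

## 3 Preference Models and Regret

There are $p\ge2$ objectives, indexed by $[p]=\{1,\ldots,p\}$, and a set $A$ of $n\ge2$ alternatives. We fix $0<\epsilon\le1$.

The values that objective $i$ takes on $A$ are numbered $0,1,\ldots,L_i$ from best to worst, and are called *levels*. A *profile* $x$ assigns a level $x(i)$ to each objective, and we identify alternatives with their profiles. We write $x\le y$ if $x(i)\le y(i)$ for all $i$. The ideal profile is $\mathbf 0$, the worst profile is $\omega=(L_1,\ldots,L_p)$, and $e_i$ is the $i$th unit vector.

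**Models:** A *model* is a real function $c$ on profiles such that $c(\mathbf 0)=0$, and $c(x)\le c(y)$ whenever $x\le y$. The *loss* $c(x)$ is the user's value for the ideal profile minus the value for $x$. A model is *additive* if $c(x)=\sum_if_i(x(i))$, where each $f_i$ is a *marginal*, i.e., a non-decreasing function with $f_i(0)=0$.

**Regret:** Let $c^*=\min_{\beta\in A}c(\beta)$. The regret of $\alpha\in A$ is $D_c(\alpha)=c(\alpha)-c^*$. For a set $\mathcal W$ of models, put
$$MR(\alpha,A;\mathcal W)=\sup_{c\in\mathcal W}D_c(\alpha),\qquad MMR(A;\mathcal W)=\min_{\alpha\in A}MR(\alpha,A;\mathcal W),$$
where an empty supremum is 0. We say that $\alpha$ is *$\epsilon$-optimal* for $c$ if $c(\alpha)\le(1+\epsilon)c^*$.

**Comparisons:** Given two profiles $x$ and $y$, a user with model $c$ reports correctly whether $c(x)$ is less than, equal to, or greater than $c(y)$. For a collection $\Lambda$ of answers, $\mathcal W[\Lambda]$ is the set of models in $\mathcal W$ that agree with $\Lambda$.

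### 3.1 Scale systems

A *scale system* $U$ specifies, for each objective $i$, a non-empty compact set $U_i$ of marginals, which are the candidate scales for that objective. Let $\mathcal W_U$ consist of all models
$$x\mapsto\sum_iw(i)\,u_i(x(i)),\qquad\text{where }u_i\in U_i,\quad w(i)\ge0,\quad\sum_iw(i)=1 .$$

Suppose that $U_i$ contains only the numerical shortfall in objective $i$, divided by $\sigma(i)$. Then we obtain the regrets studied in [16] for rescaling vector $\sigma$, before any preferences are stated. The two descriptions of the cars are two scale systems with singleton sets $U_i$. Taking all marginals with $u_i(L_i)=1$ gives the usual normalised additive model of MAUT.

The following result turns a guarantee for all scale systems into a single condition.

**Proposition 1** *Let $c$ be additive and let $\alpha\in A$. Then $\alpha$ is $\epsilon$-optimal for $c$ if and only if $D_{\lambda c}(\alpha)\le\epsilon\,MMR(A;\mathcal W_U)$ for every scale system $U$ and every $\lambda>0$ with $\lambda c\in\mathcal W_U$.*

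**Proof:** For every $\gamma\in A$,
$$MR(\gamma,A;\mathcal W_U)=\max_{c'\in\mathcal W_U}c'(\gamma)=\max_i\max_{u\in U_i}u(\gamma(i)).$$
Indeed, regret never exceeds loss. The largest loss is attained by a model with all its weight on one objective, and for such a model some alternative has loss 0.

If $\alpha$ is $\epsilon$-optimal, then $D_{\lambda c}(\alpha)\le\epsilon\lambda c(\gamma)\le\epsilon\,MR(\gamma,A;\mathcal W_U)$ for all $\gamma\in A$.

Conversely, write $c=\sum_if_i$ and let $\gamma$ be optimal for $c$. For $\eta>0$, put $a_i=f_i(\gamma(i))+\eta$, $U_i=\{f_i/a_i\}$ and $\lambda=1/\sum_ia_i$. Then $\lambda c\in\mathcal W_U$ and $MR(\gamma,A;\mathcal W_U)\le1$. Hence $D_c(\alpha)\le\epsilon(c^*+p\eta)$, and we let $\eta$ tend to zero. □

### 3.2 GAI models with complementary objectives

Fix a known family $\mathcal F$ of $m$ subsets of $[p]$, called *scopes*, each of size at most $k$. A *GAI model* [7] is a model of the form $c(x)=\sum_{F\in\mathcal F}c_F(x_F)$, where $x_F$ is the restriction of $x$ to $F$. The individual functions $c_F$ need not be monotone.

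A model is *complementary* if
$$c(y+e_i)-c(y)\le c(x+e_i)-c(x)\qquad\text{whenever }x\le y\text{ and }x(i)=y(i)<L_i .$$
In words, improving an objective is worth at least as much when the other objectives are good, so the value function is supermodular. Additive models are complementary GAI models with $m=p$ and $k=1$.

The next result bounds changes in such a model, truncated at any height $t$, by changes in an additive model.

**Proposition 2** *Let $c$ be a complementary GAI model and let $t\ge0$. Define the additive model $g$ by the marginals $g_i(l)=\min(c(le_i),t)$. Then:*

*(i) $g(x)\le k^2c(x)$ for every profile $x$;*

*(ii) if $x\le y$ then $\min(c(y),t)-\min(c(x),t)\le g(y)-g(x)$.*

**Proof:** (i) We use symmetrisation, as in [15]. Keep each co-ordinate of $x$ independently with probability $\theta$, and otherwise replace it by 0. Let $P(\theta)$ be the expected loss of the resulting profile. By the GAI form, $P$ is a polynomial of degree at most $k$. Also $0\le P\le c(x)$ on $[0,1]$, and $P'(0)=\sum_ic(x(i)e_i)\ge g(x)$.

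Markov's polynomial inequality states that $\max|Q'|\le k^2\max|Q|$ on $[-1,1]$ for every polynomial $Q$ of degree at most $k$. Applying it to $Q(u)=P(\frac{1+u}2)-\frac{c(x)}2$ gives $P'(0)\le k^2c(x)$.

(ii) It suffices to treat $y=x+e_i$. Let $l=x(i)$. If $c((l+1)e_i)\le t$, the left side is at most $c(y)-c(x)$. By complementarity, this is at most $c((l+1)e_i)-c(le_i)=g_i(l+1)-g_i(l)$. Otherwise $g_i(l+1)=t$. Since $c(x)\ge c(le_i)$, the left side is then at most $t-g_i(l)$. □

## 4 Rounding and its Effect on the Loss

The rounding depends only on how a set of alternatives is distributed over the levels. Put
$$\delta=\frac{\epsilon}{100k^2},\qquad \ell=\lfloor3\log_{1+\delta}(p+1)\rfloor+2=O\!\left(\frac{k^2\log p}{\epsilon}\right).$$

**Definition 1 (rounding with respect to $S$)** *Let $\emptyset\ne S\subseteq A$. For $0\le l\le L_i+1$, let $\nu_i(l)$ be the number of $\beta\in S$ with $\beta(i)\ge l$, and let*
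$$\phi_i(l)=\left\lfloor\log_{1+\delta}\left(1+p\,\nu_i(l)/|S|\right)\right\rfloor .$$
*Level $l$ of objective $i$ is* critical *if $\phi_i(l)>\phi_i(l+1)$. Each critical level forms a* cell *by itself, and each maximal run of consecutive non-critical levels forms a cell. For $\beta\in S$, let $\beta^-(i)$ and $\beta^+(i)$ be the smallest and largest levels in the cell containing $\beta(i)$.*

Thus $\beta^-\le\beta\le\beta^+$. We call $\beta^-$ the *optimistic* and $\beta^+$ the *pessimistic* version of $\beta$. For one alternative their losses may be far apart. The next result bounds the total difference over $S$, for every additive model.

**Proposition 3** *The optimistic and pessimistic versions of the elements of $S$ together use at most $\ell$ levels of each objective. For every additive model $g$,*
$$\sum_{\beta\in S}\big(g(\beta^+)-g(\beta^-)\big)\le\delta\left(\sum_{\beta\in S}g(\beta)+\frac{|S|}{p}\,g(\omega)\right).$$

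**Proof:** The function $\phi_i$ is non-increasing, with integer values between 0 and $\log_{1+\delta}(p+1)$. So there are $r\le\log_{1+\delta}(p+1)$ critical levels and at most $r+1$ runs. This gives at most $3r+2\le\ell$ endpoints of cells.

For $1\le l\le L_i$, let $\chi_i(l)$ count the $\beta\in S$ with $\beta^-(i)<l\le\beta^+(i)$. This is zero unless $l-1$ and $l$ lie in a common run $\{a,\ldots,b\}$. In that case $\chi_i(l)=\nu_i(a)-\nu_i(b+1)$. Since $\phi_i(a)=\phi_i(b+1)$,
$$\nu_i(a)+|S|/p\le(1+\delta)\big(\nu_i(b+1)+|S|/p\big).$$
Also $\nu_i(b+1)\le\nu_i(l)$. So in all cases $\chi_i(l)\le\delta(\nu_i(l)+|S|/p)$.

Let $g_i$ be the marginals of $g$. Multiplying this inequality by $g_i(l)-g_i(l-1)\ge0$, and summing over $i$ and $l$, gives the result. □

## 5 Inferring Comparisons for Rounded Alternatives

On rounded profiles, a GAI model has at most $d=m\ell^k$ parameters, however large $n$ is. This lets us apply the inference argument of Kane et al. [11, 12]. We include the proof because we need a version that stops early and that only compares profiles.

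**Proposition 4** *Suppose that the user has a GAI model $c$. Consider a list of profiles that together use at most $\ell$ levels of each objective, any profile $y$, and $0<\eta\le\frac12$. There is a randomised procedure that labels all but at most a fraction $\eta$ of the entries $x$ with the sign of $c(x)-c(y)$. Its labels are always correct. It compares only entries of the list and $y$, and asks $O(d\log^2d\,\log\frac1\eta)$ comparisons in expectation.*

**Proof:** Encode each entry $x$ as $\hat x\in\{0,1\}^d$, using one co-ordinate for each scope and each assignment of the available levels to that scope. Then $c(x)$ is a linear function of $\hat x$. Let $r$ be the least positive integer with $2^{r-1}>(2r-1)^d$, so that $r=O(d\log d)$.

In one iteration, sample $6r$ unlabelled entries uniformly with replacement, sort them by loss, and compare each with $y$. This takes $O(d\log^2d)$ comparisons. Let $\mathcal K$ be the convex cone generated by the vectors $\hat z-\hat z'$, for sampled $z,z'$ with $c(z)\ge c(z')$. Say that an entry $x$ is *inferred* if some sampled $z$ satisfies one of the following:

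- $c(z)>c(y)$ and $\hat x-\hat z\in\mathcal K$;
- $c(z)<c(y)$ and $\hat z-\hat x\in\mathcal K$;
- $c(z)=c(y)$ and both vectors are in $\mathcal K$.

We then give $x$ the sign of $c(z)-c(y)$, which is correct by linearity.

We claim that, in any sequence of $6r+1$ entries, fewer than $3r$ terms fail to be inferred from the other $6r$. Otherwise, $r$ such terms have the same sign. Order them as $z_1,\ldots,z_r$ by non-decreasing loss, or by non-increasing loss if the sign is negative. Put $v_j=\hat z_{j+1}-\hat z_j$.

The $2^{r-1}$ subset sums of the $v_j$ lie in $\{-(r-1),\ldots,r-1\}^d$, so two of them coincide. Taking the largest index $j$ at which the two subsets differ, we obtain $v_j=\sum_{h<j}s_hv_h$ with $s_h\in\{-1,0,1\}$. Hence
$$\hat z_{j+1}-\hat z_1=\sum_{h<j}(1+s_h)v_h .$$
The coefficients are non-negative, and the right side involves only $z_1,\ldots,z_j$. So $z_{j+1}$ is inferred from the other terms, which is a contradiction.

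By symmetry, a further uniformly drawn unlabelled entry is inferred from the sample with probability at least $\frac12$. After $j$ iterations, the expected unlabelled fraction is therefore at most $2^{-j}$, and it exceeds $\eta$ with probability at most $2^{-j}/\eta$. The expected number of iterations is thus $O(\log\frac1\eta)$. □

We call this *classifying* the list against $y$ with *tolerance* $\eta$. Each inference test can be done by linear programming, in time polynomial in $d$.

## 6 The Elicitation Strategy

The strategy keeps a set $R$ of remaining alternatives, initially $A$, and a shortlist, initially empty. It performs rounds until $R$ is empty. It then finds the best member of the shortlist by direct comparisons, and recommends it.

Let $\tau=\lceil\log_2p\rceil$. A round proceeds as follows, where $N$ is the size of $R$ at its start.

1. Choose $\alpha\in R$ uniformly at random and add it to the shortlist. Put $S_0=R$.
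2. For $j=1,\ldots,\tau$, do the following.
   - Round with respect to $S_{j-1}$, and classify $(\beta^-)_{\beta\in S_{j-1}}$ against $\alpha$ with tolerance $1/(20\tau)$.
   - Delete from $R$ each $\beta$ whose label shows that $c(\beta^-)\ge c(\alpha)$.
   - Let $S_j$ consist of those $\beta$ whose label shows that $c(\beta^-)<c(\alpha)$. If $S_j$ is empty, end the round.
3. Round with respect to $S=S_\tau$, and choose $\gamma\in S$ uniformly at random. With tolerance $1/20$, classify $(\beta^-)_{\beta\in S}$ against $\gamma^-$, and $(\beta^+)_{\beta\in S}$ against $\alpha$.
4. Let $B$ consist of those $\beta\in S$ whose labels show both $c(\beta^-)\le c(\gamma^-)$ and $c(\beta^+)\ge c(\alpha)$. If $|B|\ge N/10$, delete from $R$ each $\beta\in S$ whose label shows that $c(\beta^-)\ge c(\gamma^-)$.

The key step is the test in Step 4. Each member of $B$ has rounding error at least $c(\alpha)-c(\gamma^-)$. If $B$ is large and the total rounding error is small, this difference must be small. Step 2 ensures that the total error is small relative to $c(\alpha)$, by removing the very poor alternatives that could dominate it.

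### 6.1 Deleted alternatives are not much better

**Proposition 5** *If the user has a complementary GAI model $c$, then every $\beta$ deleted in a round satisfies $c(\alpha)\le(1+\epsilon)c(\beta)$, where $\alpha$ is the alternative shortlisted in that round.*

**Proof:** For a deletion in Step 2, we have $c(\beta)\ge c(\beta^-)\ge c(\alpha)$. For Step 4, let $t=c(\alpha)$ and take $g$ from Proposition 2. Then $g(\omega)\le pt$. Put $\mu_j=\sum_{\beta\in S_j}g(\beta)$, so that $\mu_0\le Npt$.

Consider pass $j$ of Step 2. Each $\beta\in S_j$ has $g(\beta^-)\le k^2c(\beta^-)\le k^2t$, and hence $g(\beta)\le k^2t+g(\beta^+)-g(\beta^-)$. Summing, and applying Proposition 3 to $S_{j-1}$, gives
$$\mu_j\le Nk^2t+\delta(\mu_{j-1}+Nt)\le\tfrac32Nk^2t+\tfrac12\mu_{j-1}.$$
Therefore $\mu_\tau\le3Nk^2t+2^{-\tau}Npt\le4Nk^2t$. For the rounding in Step 3, Proposition 3 now gives
$$\sum_{\beta\in S}\big(g(\beta^+)-g(\beta^-)\big)\le5\delta Nk^2t=\frac{\epsilon Nt}{20}.$$

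All the terms of this sum are non-negative. By Proposition 2(ii), the term for each $\beta\in B$ is at least $t-c(\gamma^-)$. So $|B|\ge N/10$ implies $t-c(\gamma^-)\le\epsilon t/2$. Any $\beta$ deleted in Step 4 thus satisfies
$$c(\beta)\ge c(\beta^-)\ge c(\gamma^-)\ge(1-\epsilon/2)\,t\ge t/(1+\epsilon).\qquad\square$$

### 6.2 The number of comparisons

**Proposition 6** *If the user has a GAI model, then each round deletes at least $N/10$ alternatives with probability at least $1/60$, whatever happened in earlier rounds.*

**Proof:** With probability at least $1/20$, at most $N/20$ members of $R$ have loss less than $c(\alpha)$. Assume this, and assume that Step 2 deletes fewer than $N/10$ alternatives, since otherwise we are done. Step 2 leaves at most $N/20$ alternatives unlabelled in total, so $|S|\ge17N/20$.

Order $S$ by $c(\beta^-)$. At least a third of the positions lie between $\lceil|S|/3\rceil$ and $|S|+1-\lceil|S|/3\rceil$, inclusive. Suppose that $\gamma$ occupies one of them. Then at least $|S|/3$ members of $S$ have $c(\beta^-)\le c(\gamma^-)$, and at least $|S|/3$ have $c(\beta^-)\ge c(\gamma^-)$.

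Of the former, at most $N/20$ have $c(\beta^+)<c(\alpha)$, since $c(\beta)\le c(\beta^+)$. At most $2N/20$ lack one of their two labels. Hence $|B|\ge\frac{17N}{60}-\frac{3N}{20}>\frac N{10}$. Step 4 then deletes at least $\frac{17N}{60}-\frac N{20}>\frac N{10}$ alternatives. □

**Theorem 1** *Suppose that the user has a complementary GAI model with $m$ known scopes of size at most $k$. Let $d=m\ell^k$, where $\ell=O(k^2\epsilon^{-1}\log p)$ is as in Section 4. The strategy asks*
$$O(d\,\log^2d\,\log^2p\,\log n)$$
*comparisons in expectation, and its expected running time is polynomial in $n$, $p$ and $d$. Whenever it stops, its recommendation is $\epsilon$-optimal for every complementary GAI model with these scopes that agrees with the answers.*

**Proof:** By Proposition 6, the expected size of $R$ after $j$ rounds is at most $n(1-\frac1{600})^j$. This also bounds the probability that $R$ is non-empty, so the expected number of rounds is $O(\log n)$.

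A round makes at most $\tau+2$ classifications, each with tolerance at least $1/(20\tau)$. By Proposition 4, its expected number of comparisons, given the earlier rounds, is $O(d\log^2d\log^2p)$. The final choice from the shortlist needs at most one further comparison per round. Rounding and inference take polynomial time.

When the strategy stops, an optimal alternative has been deleted in some round. By Proposition 5, the alternative shortlisted in that round is $\epsilon$-optimal, and hence so is the recommendation. This holds for every outcome of the random choices. Any other model in the class that agrees with the answers would, with the same random choices, have produced the same run. So the conclusion holds for that model too. □

For additive models, $d=O(\epsilon^{-1}p\log p)$. Combining Theorem 1 with Proposition 1 gives our main result.

**Theorem 2** *Suppose that the user has an additive model. Using only the ordering of the values of each objective, the strategy asks an expected*
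$$O\!\left(\frac p\epsilon\,\log^5\frac p\epsilon\,\log n\right)$$
*comparisons, in expected time polynomial in $n$, $p$ and $1/\epsilon$. Every profile shown is an alternative or a rounded version of one. Whenever the strategy stops, with answers $\Lambda$ and recommendation $\alpha$,*
$$MR(\alpha,A;\mathcal W_U[\Lambda])\le\epsilon\,MMR(A;\mathcal W_U)\qquad\text{for every scale system }U .$$

### 6.3 GAI models without complementarity

The same strategy has a weaker guarantee for any GAI model. Define the *total variation* of $c$ by
$$V(c)=\sum_{i\in[p]}\ \sum_{l=0}^{L_i-1}\ \max_{x:\,x(i)=l}\big(c(x+e_i)-c(x)\big).$$

**Proposition 7** *For any GAI model $c$ with the given scopes, the bounds on comparisons and time in Theorem 1 hold, and the recommendation has regret at most $\epsilon V(c)/(5k^2)$.*

**Proof:** The bounds on comparisons and time did not use complementarity. Let $g$ be the additive model whose increments are the maxima in the definition of $V(c)$. Then $g(\omega)=V(c)$, and $c(y)-c(x)\le g(y)-g(x)$ whenever $x\le y$.

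In Step 3, Proposition 3 therefore gives $\sum_{\beta\in S}(c(\beta^+)-c(\beta^-))\le2\delta NV(c)$. If $|B|\ge N/10$, it follows that $c(\alpha)-c(\gamma^-)\le20\delta V(c)$. So every deleted $\beta$ has $c(\alpha)\le c(\beta)+20\delta V(c)$, and we conclude as in Theorem 1. □

For instance, consider a 2-additive Choquet integral, with an unknown normalised capacity and unknown monotone marginal values $u_i$ in $[0,1]$. It is a convex combination of terms $u_i$, $\min(u_i,u_j)$ and $\max(u_i,u_j)$ [8], so $V(c)\le2$. Regret at most $\epsilon$ is then reached with an expected $(p/\epsilon)^2\log n$ comparisons, up to a factor polylogarithmic in $p/\epsilon$.

## 7 Lower Bounds

### 7.1 Additive models with a fixed normalisation

The next result applies even to strategies that need only succeed for one known scale system, that may compare arbitrary profiles, and that may sometimes fail.

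**Theorem 3** *There is an absolute constant $C$ such that, for $p\ge2$, $0<\epsilon\le\frac14$ and $n\ge C(p/\epsilon)^4$, there are a set $A$ of at most $n$ alternatives and a scale system $U$ with the following property. Suppose that a randomised strategy recommends, for every user $c\in\mathcal W_U$ and with probability at least $\frac23$, an alternative $\alpha$ with $D_c(\alpha)\le\epsilon\,MMR(A;\mathcal W_U)$. Then it asks $\Omega(\frac p\epsilon\log n)$ comparisons in expectation for some $c\in\mathcal W_U$.*

**Proof:** Put $q=\lfloor p/2\rfloor$, $K=\lfloor1/(4\epsilon)\rfloor$ and $H=qK$, so that $\frac p{24\epsilon}\le H\le\frac p{8\epsilon}$. Let $M=\lfloor n/H\rfloor-2$ and $L=KM+1$. For large enough $C$, we have $M\ge\max(2^{48},H^3)$, and hence $n\le M^2$.

*The instance.* For $j\in[q]$ and $0\le x\le L$, alternative $\alpha_{j,x}$ has level $x$ in objective $2j-1$, level $L-x$ in objective $2j$, and level 0 elsewhere. There are $q(KM+2)\le n$ alternatives. Let $U_1$ consist of all marginals with values in $[0,1]$. For $i\ge2$, let $U_i$ consist of all marginals with values in $[0,p]$. Since $\alpha_{1,L}$ is ideal except in objective 1, we have $MMR(A;\mathcal W_U)\le1$.

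*The users.* Call the $H$ pairs $(j,b)\in[q]\times[K]$ *sites*. For each site, independently choose $s_{jb}$ uniformly from $\{(b-1)M+1,\ldots,bM\}$. The *base model* has marginals
$$f_{2j-1}(l)=|\{b:s_{jb}\le l\}|,\qquad f_{2j}(l)=|\{b:s_{jb}>L-l\}|,$$
with $f_p=0$ if $p$ is odd. Every alternative has loss $K$ in this model.

Now choose a site $(j^*,b^*)$ uniformly and independently, and write $s^*=s_{j^*b^*}$. Decrease the single value $f_{2j^*-1}(s^*)$ by 1. The marginals remain non-decreasing. Alternative $\alpha_{j^*,s^*}$ now has loss $K-1$, and the others still have loss $K$.

The user's model is this modified model divided by $2K$. It belongs to $\mathcal W_U$, with weights $w(1)=\frac12$ and $w(i)=\frac1{2(p-1)}$ for $i\ge2$. Every alternative except $\alpha_{j^*,s^*}$ has regret $\frac1{2K}>\epsilon$. So a strategy succeeds only by recommending $\alpha_{j^*,s^*}$.

*Deterministic strategies.* Let $T=\lfloor\frac H{32}\log_2M\rfloor$. The bounds on $M$ give $2T+1\le\sqrt M$. Consider a deterministic strategy that asks at most $T$ comparisons. Its decision tree has at most $3^T$ leaves, and the path to a leaf involves at most $2T+1$ profiles, including the recommendation. Say that a leaf *hits* site $(j,b)$ if one of these profiles has level $s_{jb}$ in objective $2j-1$.

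A fixed leaf hits the sites independently, each with probability at most $M^{-1/2}$. By a union bound over leaves and sets of sites, the probability that some leaf hits at least $H/4$ sites is at most
$$3^T\,2^H\,M^{-H/8}\le\big(2M^{-1/16}\big)^H\le\tfrac14 .$$

Consider the leaf reached when the answers come from the base model. It is independent of $(j^*,b^*)$. If it does not hit that site, the actual user gives the same answers, and the recommendation is not $\alpha_{j^*,s^*}$. The probability of success is therefore at most $\frac14+\frac14=\frac12$.

*Randomised strategies.* Suppose that a strategy as in the statement asks at most $Q$ comparisons in expectation for every user. Stop it, with an arbitrary recommendation, if it tries to ask more than $T$. This happens with probability at most $Q/(T+1)$. Averaging the deterministic bound over its random choices gives $\frac23-\frac Q{T+1}\le\frac12$. Hence $Q\ge\frac{T+1}6\ge\frac H{384}\log_2n$. □

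### 7.2 When linearly many comparisons are needed

The strategy uses hypothetical profiles, and Theorem 1 assumes complementarity. Neither can simply be dropped.

**Proposition 8** *Let $p=2$ and $A=\{(x,L-x):0\le x\le L\}$, with $n=L+1\ge4$. In each of the following settings, a strategy that finds an $\epsilon$-optimal alternative with probability at least $\frac23$ for every user asks $\Omega(n)$ comparisons in expectation for some user.*

*(i) The user is additive, and only members of $A$ may be compared.*

*(ii) The user has an arbitrary GAI model with the single scope $\{1,2\}$, and any profiles may be compared.*

**Proof:** Choose $s$ uniformly from $\{0,\ldots,L\}$. In each case we give a model for which $(s,L-s)$ is the only alternative with loss 0, and so the only $\epsilon$-optimal one.

For (i), use the model from Section 2. A comparison ends in indifference unless it involves $(s,L-s)$.

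For (ii), let $I(x,y)$ be the set of integers $z$ with $L-y\le z\le x$, and put $c_s(x,y)=\sum_{z\in I(x,y)\setminus\{s\}}2^z$. This function is monotone and vanishes at $(0,0)$, and $I(x,L-x)=\{x\}$. Two profiles with equal sets are tied. Otherwise their comparison is decided by the largest element of the symmetric difference of their sets, unless that element is $s$.

In both cases, each comparison has a default answer that is wrong for at most two values of $s$. Following the default answers, we see that a deterministic strategy with at most $T=\lfloor n/8\rfloor$ comparisons succeeds with probability at most $(2T+1)/n\le\frac12$. The last step of the proof of Theorem 3 then gives the bound $n/48$. □

One might also hope to assess the value function approximately first, and then use it for whichever alternatives arise. With comparisons over finitely many levels, this can require a number of questions linear in the number of levels. The argument is in the spirit of Fredman's lower bound for sorting sumsets [6]. For this statement only, the levels and the ideal profile are fixed before $A$ is.

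**Proposition 9** *Consider two objectives, with $2L$ levels and two levels respectively. There is an additive user such that, after any fewer than $L$ comparisons, some set of two profiles has minimax regret at least $\frac16$ over the additive models that agree with the answers and have $c(\omega)=1$.*

**Proof:** Given strictly increasing sequences $(a_l)$ and $(b_l)$ in $[0,1)$, indexed by $0\le l<L$, define
$$f_1(l)=a_l-a_0,\qquad f_1(L+l)=1+b_l-a_0,\qquad f_2(1)=1 .$$
The ordering of all profiles is determined by the signs of the differences $a_l-b_{l'}$, and the worst profile has loss less than 3.

Let the user have $a_l=b_l=l/L$. For some $j$, the profiles $(j,1)$ and $(L+j,0)$ have not been compared with each other. Now set $a_l=b_l=\frac l{2L}$ for $l<j$, and $a_l=b_l=\frac12+\frac l{2L}$ for $l>j$. Give $a_j$ and $b_j$ the values $\frac j{2L}$ and $\frac12+\frac j{2L}$, in either order.

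Both resulting models agree with the user on every other pair of profiles. Each of $(j,1)$ and $(L+j,0)$ is worse than the other by $\frac12$ in one of these models. Normalising divides the losses by less than 3. □

## 8 Summary and Discussion

For additive preferences and error-free answers, one dialogue and one stopping rule reduce max regret by any required factor under every monotone scaling of the objectives. In the range of Theorem 3, the worst-case expected number of comparisons needed is $\frac p\epsilon\log n$, up to a factor polylogarithmic in $p/\epsilon$. Fixing the normalisation of the additive model in advance does not improve this worst case by more than that factor. The strategy never estimates the marginals, and by Proposition 9 a dialogue this short cannot in general settle all decisions over the same levels.

The guarantee is relative to the minimax regret under no preference information. We do not claim the same reduction relative to a smaller regret reached through earlier statements. The lower bound concerns arbitrary monotone marginals, and does not apply to users known to be linear on given scales. We have not optimised the constants, and an implementation should reuse answers across rounds.

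For GAI models, we do not know whether the exponent $k$ of $1/\epsilon$ is necessary. It would also be valuable to handle users who cannot distinguish nearly equal profiles, and to make the strategy computationally efficient for combinatorial sets of alternatives, where the number of comparisons is already polynomial but $A$ cannot be listed.
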